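# The Minimax Regret of Online Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Testing Problem (OTP) of Chen and Al Kontar (2025), an agent meets $T$ subjects. For each subject it buys some of $d$ correlated tests and then makes one of $M$ decisions, whose reward it does not see. Their Explore-Then-Commit algorithm has regret $\tilde O(dK^{1/3}T^{2/3})$ for distributions with at most $K$ outcomes, and $\tilde O(d\sigma^2T^{2/3})$ for Gaussian distributions with condition number $\sigma$. Their lower bound does not involve $d$. We determine the minimax regret in both settings, for all $d,K,M,T\ge2$, up to factors logarithmic in $T$. In the discrete setting it is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{dKT}+\big(K\min\{d,K,\log M\}\big)^{1/3}T^{2/3}\Big\}\Big).$$
In the Gaussian setting, with no restriction on the covariance, it is
$$\tilde\Theta\Big(\min\Big\{T,\ \big(d^2\min\{d,\log M\}\big)^{1/3}T^{2/3}\Big\}\Big).$$
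For discrete pass/fail problems, the number of tests therefore disappears from the leading term. No algorithm that explores by running every test can achieve this. Our algorithms instead explore at several levels of expense.

## 1. Introduction

An agent that skips a test saves its cost, but may never find out whether the resulting decision was right. Chen and Al Kontar (2025) showed that this conflict forces regret of order $T^{2/3}$. They attained that order by testing an initial group of subjects completely and then committing to one policy. Their bounds leave open how the cost of learning grows with the pool of tests, and whether complete testing is the right way to collect data. This paper answers both questions.

### 1.1 Motivating Applications

The applications proposed by Chen and Al Kontar differ in their number of final decisions, a quantity that does not appear in their bounds.

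**Quality control.** A plant may have hundreds of inspections available, but each part is either accepted or rejected. For discrete outcomes, we show that a long list of inspections affects only a lower-order term of the regret.

**Medical diagnosis.** A treatment plan may consist of many separate yes/no choices. With $s$ such choices there are $2^s$ decisions. The leading term of the regret then grows as $s^{1/3}$, until $s$ reaches the number of tests or outcomes.

**Environmental monitoring.** Neighboring sensors are almost collinear, so a Gaussian model for them has a large condition number. We show that this does not increase the minimax regret.

### 1.2 Brief Problem Description

Subject $t\in[T]$ carries a hidden vector $x^{(t)}\in\mathcal X\subseteq\mathbb R^d$. These vectors are drawn independently from an unknown distribution $\mathcal P$. The agent reveals coordinates one at a time, paying $c_i$ for coordinate $i$. It then picks $y$ from a finite set $\mathcal Y$ with $|\mathcal Y|\le M$. It earns $f(x^{(t)},y)$ minus its payments, and it observes only the coordinates it bought.

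The costs and the measurable function $f$ are known and bounded. We normalize them to $c_i\in[0,1]$ and $f\in[0,1]$. In the discrete setting, $\mathcal P$ has an unknown support of size at most $K$, and $K$ is known. Throughout, $d,K,M,T\ge2$.

### 1.3 Related Literature

The closest work is Chen and Al Kontar (2025), whose model we use. Besides the upper bounds quoted above, they prove the lower bound $\Omega(K^{1/3}T^{2/3})$, using a free test to divide subjects into groups. We reuse that device. We know of no later improvement of their bounds for the OTP.

The $T^{2/3}$ rate is familiar from partial monitoring (Cesa-Bianchi et al. 2006). A cube-root dependence on the price of information appears in bandits with paid observations (Seldin et al. 2014). This suggests that retuning Explore-Then-Commit (ETC) should reduce the factor $d$ to $d^{1/3}$. Theorem 2 below shows that retuning cannot go further.

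A second line of work obtains $\sqrt T$ regret for adaptive probing (Hu and Ghuge 2026, Zhuo and Nagarajan 2026, Gupta et al. 2026). There the outcomes are independent and the objective is determined by the probed values. The OTP has neither property. A third line learns testing policies from a given dataset, either complete (Greiner et al. 2002) or with informative missingness (Zhou et al. 2026), and does not minimize the cost of collecting it.

We borrow several techniques:

- The telescoping estimator is multilevel Monte Carlo (Heinrich 2001, Giles 2008).
- Our exploration tree is a greedy splitting tree (Kosaraju et al. 1999, Guillory and Bilmes 2009). Running a strategy on the coordinatewise majority vector is a device from query learning (Hegedűs 1995).
- Guo et al. (2021) use a logarithmic cost truncation for Pandora's problem.
- Our Gaussian estimator combines Anderson's (1957) factorization for nested missing data with unbiased estimation of normal distributions (Ghurye and Olkin 1969). Its analysis adapts Hoeffding's (1963) averaging argument for U-statistics.
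- Most of our lower bounds use the method of Assouad (1983).

### 1.4 Main Results and Our Contributions

Let $m=\lceil\log_2M\rceil$, and put
$$\kappa_D=\min\{d,K,m\},\qquad \kappa_G=\min\{d,m\}.$$
The table omits logarithmic factors and the trivial cap $T$.

| Setting | Previous lower bound | Previous upper bound | Minimax regret (this paper) |
|---|---|---|---|
| Discrete | $K^{1/3}T^{2/3}$ | $dK^{1/3}T^{2/3}$ | $\sqrt{dKT}+(K\kappa_D)^{1/3}T^{2/3}$ |
| Discrete, $M=2$ | $K^{1/3}T^{2/3}$ | $dK^{1/3}T^{2/3}$ | $\sqrt{dKT}+K^{1/3}T^{2/3}$ |
| Gaussian | none | $d\sigma^2T^{2/3}$ | $(d^2\kappa_G)^{1/3}T^{2/3}$ |
| Gaussian, $M=2$ | none | $d\sigma^2T^{2/3}$ | $d^{2/3}T^{2/3}$ |

Our contributions are the following.

1. **The discrete minimax rate (Theorems 1 and 3).** Up to logarithms, the upper bound improves by a factor of at least $d^{2/3}$. It improves by the full factor $d$ when $M$ is bounded and $T\ge d^3K$. Both terms of the new bound are necessary.

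2. **Complete exploration is suboptimal (Theorem 2).** With two decisions and $T\ge d^3K$, ETC with complete tests loses a factor $d^{1/3}$, up to logarithms, however it is tuned.

3. **The Gaussian minimax rate (Theorems 4 and 5).** We remove the condition number and find the optimal power of $d$. With few decisions this power is $2/3$.

The upper bounds also hold with high probability, after a logarithmic number of repetitions (Corollary 1). As in the earlier work, the guarantees are statistical, and planning may take time exponential in $d$.

## 2. The General Online Testing Problem

### 2.1 MDP Formulation

A state is a vector in $(\mathbb R\cup\{\texttt{NA}\})^d$ recording the outcomes seen so far. A policy $\pi$ is a measurable map that assigns to each state an unperformed test or a decision. It can therefore be run on any $x\in\mathbb R^d$, even outside $\mathcal X$. The *transcript* of a run lists its tests and their outcomes.

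Let $C_\pi(x)$ and $y_\pi(x)$ be the total cost and the decision of the run on $x$. Writing $\mu g=\int g\,d\mu$, define
$$g_\pi(x)=f(x,y_\pi(x))-C_\pi(x),\qquad V(\pi)=\mathcal Pg_\pi .$$
A learning algorithm chooses $\pi^{(t)}$ from its past observations and its own randomness.

**Asymptotic notations.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. A tilde hides logarithmic factors. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the spectral norm.

### 2.2 Clairvoyant Policy

Given $\mathcal P$, backward induction produces a policy $\pi^*$ that is optimal from every state. The regret is
$$R_T=\sum_{t=1}^T\big[g_{\pi^*}(x^{(t)})-g_{\pi^{(t)}}(x^{(t)})\big].$$
The clairvoyant policy rarely spends much. Let $B=4\lceil\ln T\rceil$, and let $\Pi_B$ be the set of policies with $C_\pi(x)\le B$ for every $x\in\mathbb R^d$.

**Lemma 1.** *We have $\mathcal P(C_{\pi^*}>B)\le1/T$. Moreover, some $\pi^B\in\Pi_B$ satisfies $g_{\pi^*}\le g_{\pi^B}+\mathbb 1\{C_{\pi^*}>B\}$.*

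All proofs are in the Appendix.

### 2.3 Missing Data by Design

Both of our algorithms explore, form an estimate $\hat V$, and commit to a maximizer of $\hat V$ over $\Pi_B$. Let $\Gamma$ be the number of exploration subjects plus their expected total test cost. Let
$$\mathrm{Err}=\sup_{\pi\in\Pi_B}|\hat V(\pi)-V(\pi)|.$$
An exploration subject contributes at most one plus its test cost to the regret. Policies in $\Pi_B$ have values in $[-B,1]$. Lemma 1 therefore gives
$$\mathbb ER_T\le\Gamma+1+T\,\mathbb E\min\{2\,\mathrm{Err},\,B+1\}.\tag{1}$$
This remains true if the horizon ends during exploration.

By (1), we need only estimate the values of inexpensive policies. This can be much cheaper than estimating $\mathcal P$, and it allows us to leave exploration records incomplete on purpose.

### 2.4 Mini-Max Lower Bound

For the discrete setting, define
$$\epsilon_D=\sqrt{dK/T}+(K\kappa_D/T)^{1/3}.$$
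Each term comes from its own example. In both, a free test reveals the subject's group.

In the first example, every subject has one defect, placed at random in one of about $\kappa_D$ locations. The decision guesses the sign of the defect at each location. Finding a defect takes about $\kappa_D$ tests, so accuracy $\epsilon$ costs about $K\kappa_D/\epsilon^2$.

In the second example, each group has a rare defect at a fixed but unknown location, and the decision is binary. If the defect has frequency $\epsilon$, discovering it costs about $d/\epsilon$ per group.

**Theorem 1.** *For all $d,K,M,T\ge2$, there are costs and a reward function with at most $M$ decisions for which the following holds. Every algorithm satisfies, for some $\mathcal P$ with at most $K$ outcomes,*
$$\mathbb ER_T\gtrsim T\min\{1,\epsilon_D\}.$$

Call an algorithm a *complete ETC algorithm* if it runs every test on each subject up to a stopping time, and follows one fixed policy afterwards.

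**Theorem 2.** *For all $d,K,T\ge2$, there are costs and a reward function with two decisions for which the following holds. Every complete ETC algorithm satisfies, for some $\mathcal P$ with at most $K$ outcomes,*
$$\mathbb ER_T\gtrsim\min\{T,(dK)^{1/3}T^{2/3}\}.$$

### 2.5 Methodology: Multilevel Explore-Then-Commit

**The tree.** Let $Q$ be the empirical distribution of a pilot sample of $N_0$ completely tested subjects, and let $A$ be its support. For nonempty $L\subseteq A$, let $z_i(L)$ be a most likely value of $x_i$ under $Q(\cdot\mid L)$. Put
$$z(L)=(z_1(L),\dots,z_d(L)),\qquad b_i(L)=Q\big(x_i\ne z_i(L)\mid L\big).$$
The *yield* of $L$ is the maximum of $b_i(L)/c_i$ over tests with $b_i(L)>0$. The ratio is infinite if $c_i=0$, and a singleton has yield zero.

Build a tree with root $A$. At each node that is not a singleton, choose a test attaining the yield and split the node by its outcome. A new subject can be sent down this tree by running the chosen tests. If its outcome matches no child, send it to the child for $z_i(L)$. Let $\phi(x)\in A$ be the leaf reached by $x$, so that $\phi(a)=a$ for $a\in A$.

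**The levels.** The *level-$j$ cell* $L_j(x)$ is the first node on the path of $x$ with yield at most $2^{-j}$. The cells of each level partition $A$, and the partitions become finer as $j$ grows.

**Lemma 2.** *The tree has the following properties.*

*(a) For every $x$, reaching $L_j(x)$ costs at most $2^j\ln N_0$.*

*(b) Continuing from a node $L$ to a leaf costs at most $k(L):=\min\{d,|L|\}$.*

*(c) For $\pi\in\Pi_B$, let $E_j(\pi)$ be the set of $a\in A$ such that $\pi$ has different transcripts on $a$ and on $z(L_j(a))$. Then $Q(E_j(\pi))\le B2^{-j}$.*

Thus one tree predicts the behavior of every inexpensive policy. We define the level-$j$ approximation of the reward on $A$ by
$$g^j_\pi(a)=f\big(a,\,y_\pi(z(L_j(a)))\big)-C_\pi\big(z(L_j(a))\big),\qquad g_\pi^{-1}=0.$$
The first argument of $f$ is still $a$, which the cell does not determine. We therefore identify a random fraction $1/k(L)$ of the subjects in each cell $L$. This adds at most one to the expected cost per subject.

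> **Algorithm 1. Multilevel ETC, discrete**
>
> **Input:** $T,K,c,f$. Let $\epsilon=2^{-J}$ be the largest power of two with $\epsilon\le\epsilon_D$. Set $N_0=K2^J$ and $n_j=K\kappa_D2^{2J-j}$.
>
> *Explore (making arbitrary decisions)*
> 1. Test $N_0$ subjects completely and build the tree.
> 2. For $j=0,\dots,J$, take $n_j$ new subjects. Follow the tree for each of them to its level-$j$ cell $L$. With probability $1/k(L)$, continue to a leaf and call the subject *completed*. Set
> $$\hat\mu_j=\frac1{n_j}\sum_{t\text{ completed}}k\big(L_j(x^{(t)})\big)\,\delta_{\phi(x^{(t)})}.$$
>
> *Commit*
>
> 3. On all remaining subjects, play a maximizer over $\Pi_B$ of $\hat V(\pi)=\sum_{j=0}^J\hat\mu_j(g_\pi^j-g_\pi^{j-1})$.

The objective is a finite sum of terms, each depending on the run of $\pi$ on one vector $z(L)$. It can be maximized by backward induction.

**Theorem 3.** *Suppose $\epsilon_D\le1$. For all costs and rewards, and every $\mathcal P$ with at most $K$ outcomes, Algorithm 1 satisfies*
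$$\mathbb ER_T\lesssim\Big(\sqrt{dKT}+(K\kappa_D)^{1/3}T^{2/3}\Big)\ln^3T .$$

If $\epsilon_D>1$, never testing has regret at most $T$. Theorems 1 and 3 therefore match within a factor $O(\ln^3T)$ for all parameter values.

To sketch the proof, Lemma 2(c) shows that the correction $g^j_\pi-g^{j-1}_\pi$ vanishes outside a set of probability about $2^{-j}$. Estimating it needs proportionally fewer subjects. This saving cancels the price $2^j$ in Lemma 2(a), so each level costs about $K\kappa_D/\epsilon^2$. The pilot need only estimate probabilities within a constant factor outside a set of mass $\epsilon$, and it costs about $dK/\epsilon$.

## 3. The Gaussian Online Testing Problem

### 3.1 Problem Formulation

Now $\mathcal X=\mathbb R^d$, and $\mathcal P$ is Gaussian with unknown mean and unknown covariance. The covariance may be singular. Define
$$\epsilon_G=(d^2\kappa_G/T)^{1/3}.$$

### 3.2 Commonalities and Differences with the Discrete Problem

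Lemma 1 and inequality (1) still apply, but there is no finite support to identify. We instead form levels by price. Let $J=\lceil\log_2d\rceil$ and define the blocks
$$I_0=\{i:c_i\le1/d\},\qquad I_j=\{i:2^{j-1}/d<c_i\le2^j/d\}\quad(1\le j\le J).$$
Running every test in $I_{\le j}=I_0\cup\dots\cup I_j$ costs at most $2^j$. A policy in $\Pi_B$ runs at most
$$k_j=\lfloor2^{1-j}Bd\rfloor\tag{2}$$
tests from $I_{\ge j}$. Expensive blocks are costly to explore, but a policy sees few of their coordinates, so they need fewer samples.

### 3.3 Multilevel Algorithm

We generate a synthetic subject as an affine combination of observed subjects, using a weight vector of unit length. Any fixed combination of this kind has the same law as a new Gaussian subject.

> **Algorithm 2. Multilevel ETC, Gaussian**
>
> **Input:** $T,c,f$. Set $n_j=\lceil20\,d^2\kappa_G2^{-j}/\epsilon_G^2\rceil$. Skip empty blocks.
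>
> *Explore (making arbitrary decisions)*
> 1. For $j=0,\dots,J$, run the tests in $I_{\le j}$ on a new batch of $n_j$ subjects. Write their outcomes as $(u_t,w_t)$, where $u_t$ comes from $I_{<j}$ and $w_t$ from $I_j$.
> 2. For each $j$ and $u$, let
> $$\mathcal A_j(u)=\Big\{\alpha\in\mathbb R^{n_j}:\sum_t\alpha_t=1,\ \sum_t\alpha_tu_t=u\Big\}.$$
> Let $h_j(u)$ be its squared distance from the origin, infinite if the set is empty. If $h_j(u)<1$, let $\hat{\mathcal P}_j(\cdot\mid u)$ be the law of $\sum_t\alpha_tw_t$, with $\alpha$ uniform among the unit vectors in $\mathcal A_j(u)$. Otherwise let it be the zero measure.
>
> *Commit*
>
> 3. Compose these kernels in order to obtain a measure $\hat{\mathcal P}$ of mass at most one. On all remaining subjects, play a maximizer over $\Pi_B$ of $\hat V(\pi)=\hat{\mathcal P}g_\pi$, found by backward induction.

### 3.4 Theory and Proof Sketch

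**Theorem 4.** *For all $d,M,T\ge2$, there are costs and a reward function with at most $M$ decisions for which the following holds. Every algorithm satisfies, for some nonsingular Gaussian $\mathcal P$,*
$$\mathbb ER_T\gtrsim\min\Big\{T,\ \Big(\frac{d^2\kappa_G}{1+(\ln T)/d}\Big)^{1/3}T^{2/3}\Big\}.$$

**Theorem 5.** *Suppose $\epsilon_G\le1$. For all costs and rewards, and every Gaussian $\mathcal P$, Algorithm 2 satisfies*
$$\mathbb ER_T\lesssim(d^2\kappa_G)^{1/3}T^{2/3}\ln^3T .$$

The lower bound requires the agent to learn how about $d/2$ paid tests depend on about $d/2$ free ones.

For the upper bound, we replace the true kernels by the estimated ones, one block at a time. Each replacement changes both the law of the transcript and the expected reward given the transcript. We bound the first change by comparing a covariance perturbation with its negative. We bound the second by writing the estimate as an average of means of independent Gaussian samples. Together they give error $\tilde O\big(\sqrt{d(k_j+\kappa_G)/n_j}\big)=\tilde O(\epsilon_G)$ per block.

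**Corollary 1.** *Let $\delta\in(0,1)$. Under the hypotheses of Theorem 3 or 5, repeat the exploration $O(\ln(2/\delta))$ times. Among the resulting policies, commit to the one with the largest median estimated value. With probability at least $1-\delta$, the realized regret $R_T$ obeys the bound of that theorem multiplied by $\ln(2/\delta)$.*

## 4. Conclusion

We have determined the minimax regret of the discrete and Gaussian OTP up to logarithmic factors. The rates depend on the number of decisions, and the Gaussian rate does not depend on the condition number. Separating exploration from exploitation remains optimal up to these factors, provided that exploration may use partial tests. The exact logarithmic factors remain open, as does the regret achievable with efficient approximate planning.

## Appendix. Proofs of Theorems

Notation introduced within a proof is local to it. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the chain rule for KL divergence, Hoeffding's lemma and inequality, and Gaussian concentration for Lipschitz functions. We also use three further facts.

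**(F1)** (Bernstein's inequality.) Take $n$ i.i.d. variables in $[0,b]$ with second moment at most $v$. With probability at least $1-2e^{-\lambda}$, their average is within $\sqrt{2v\lambda/n}+b\lambda/n$ of its mean.

**(F2)** Let $W$ be a $p\times\nu$ matrix of independent standard Gaussians, with $\nu\ge p+2$. Then $\mathbb E(WW^\top)^{-1}=I/(\nu-p-1)$ (Anderson 2003). Also, $\mathbb E\|WW^\top/\nu-I\|\lesssim\sqrt{p/\nu}$ (Vershynin 2018, Theorem 4.7.1).

**(F3)** (Diaconis and Freedman 1987.) Let $\theta$ be uniform on the unit sphere of $\mathbb R^\nu$, and let $p\le\nu-4$. The first $p$ coordinates of $\sqrt\nu\,\theta$ are within total variation distance $2(p+3)/(\nu-p-3)$ of $\mathcal N(0,I_p)$.

### A.1 Proof of Theorem 1

All our lower-bound instances have $c_i\in\{0,1\}$ and $f\in[0,1/2]$. We show the algorithm the free outcomes $u^{(t)}$ when subject $t$ arrives, which can only help it. Let $\mathcal H_t$ be its history after $t$ subjects, including its random seed. Let $N$ be its total number of paid tests.

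Let $\tilde y_t$ be its decision for subject $t$ if it buys no paid test on that subject, and a fixed decision otherwise. Then $\tilde y_t$ is a function of $(\mathcal H_{t-1},u^{(t)})$. Put
$$F(u,y)=\mathbb E[f(x,y)\mid u],\qquad \ell_t=\max_yF(u^{(t)},y)-F(u^{(t)},\tilde y_t)\ge0.$$

**Lemma 3.** $\mathbb ER_T\ge\frac12\mathbb EN+\sum_t\mathbb E\ell_t$.

*Proof.* We have $V(\pi^*)\ge\mathbb E\max_yF(u,y)$. If subject $t$ receives $N_t$ paid tests, its net reward is at most
$$f(x^{(t)},\tilde y_t)+\tfrac12\mathbb 1\{N_t\ge1\}-N_t\le f(x^{(t)},\tilde y_t)-\tfrac12N_t .$$
Take expectations and sum over $t$. ∎

**Lemma 4.** *Let $\theta$ be uniform on $\{\pm1\}^n$, and let data have law $P_\theta$. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. If $\bar\theta$ is the posterior mean given any part of the data, then*
$$\mathbb E|\bar\theta|^2\le\sum_i\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\theta^{(i)}}).$$

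*Proof.* Pinsker's inequality and data processing give $\mathbb E\bar\theta_i^2\le2I(\theta_i;\text{data})$. Let $P_\pm$ be the law of the data given $\theta_i=\pm1$. Applying convexity of KL twice,
$$2I(\theta_i;\text{data})\le\tfrac12\mathrm{KL}(P_+\|P_-)+\tfrac12\mathrm{KL}(P_-\|P_+)\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\theta^{(i)}}).\qquad∎$$

Below, $\bar R$ denotes the expected regret averaged over a prior. Some instance has expected regret at least $\bar R$, and Lemma 3 gives $\mathbb EN\le2\bar R$.

*Proof of Theorem 1.* **First example.** Let
$$s=\min\{d-1,\lfloor K/2\rfloor,\lfloor\log_2M\rfloor\},\qquad G=\lfloor K/(2s)\rfloor .$$
Then $Gs^2\gtrsim K\kappa_D$. Draw $\theta$ uniformly from $\{\pm1\}^{G\times s}$ and fix $0<\epsilon\le1/2$.

A free test reveals a uniform group $r\in[G]$. There are $s$ paid tests, and any remaining tests always return zero. Exactly one of the $s$ tests has a nonzero outcome. Its index $i$ is uniform, and its outcome is $b\in\{\pm1\}$ with probability $(1+\epsilon b\theta_{ri})/2$. The support has size $2Gs\le K$. Take $\mathcal Y=\{\pm1\}^s$ and $f(x,y)=\frac12\mathbb 1\{y_i=b\}$.

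Here $F(r,y)=\frac14+\frac\epsilon{4s}\sum_iy_i\theta_{ri}$. The new group label is independent of $(\theta,\mathcal H_{t-1})$. With $\bar\theta=\mathbb E[\theta\mid\mathcal H_{t-1}]$, Cauchy–Schwarz therefore gives
$$\mathbb E\ell_t\ge\frac\epsilon4\Big(1-\sqrt{\mathbb E|\bar\theta|^2/(Gs)}\Big).\tag{3}$$

Flipping $\theta_{ri}$ changes only the sign distribution of a nonzero outcome of test $i$ in group $r$. The divergence between the two sign distributions is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. By the chain rule, the sum in Lemma 4 is at most $4\epsilon^2$ times the expected number of nonzero paid outcomes seen.

Condition on the history and the group of a subject. Suppose the algorithm would try $q$ of the $s$ tests if it saw only zeros. It finds the nonzero outcome with probability $q/s$. It buys at least $\sum_{l=0}^{q-1}(1-l/s)\ge q/2$ tests in expectation. So the expected number of nonzero outcomes seen is at most $2\mathbb EN/s$, and
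$$\mathbb E|\bar\theta|^2\le16\epsilon^2\bar R/s .$$

If $\bar R\le Gs^2/(64\epsilon^2)$, then (3) gives $\mathbb E\ell_t\ge\epsilon/8$ for every $t$. Hence
$$\bar R\ge\min\{Gs^2/(64\epsilon^2),\ \epsilon T/8\}.$$
Taking $\epsilon=\frac12\min\{1,(Gs^2/T)^{1/3}\}$ yields $\bar R\ge\frac1{16}\min\{T,(Gs^2)^{1/3}T^{2/3}\}$.

**Second example.** Let $G=\lfloor K/2\rfloor$. A free test reveals a uniform group $r\in[G]$, and the other $d-1$ tests are paid. Independently for each group, draw a uniform location $i_r\in[d-1]$ and a uniform sign $\theta_r$.

With probability $1-\epsilon$, all paid outcomes of a subject are zero. Otherwise test $i_r$ returns $\theta_r$ and the other paid tests return zero. The support has size $2G\le K$. Take $\mathcal Y=\{\pm1\}$, with $f(x,y)=1/2$ if some paid outcome equals $y$, and $f(x,y)=0$ otherwise.

Let $U_r$ be the event that a nonzero paid outcome is ever seen in group $r$. Until one is seen, the posterior of $\theta_r$ is uniform. A wrong sign gives $\ell_t=\epsilon/2$, so
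$$\mathbb E\ell_t\ge\frac\epsilon4\Big(1-\frac1G\sum_r\mathbb P(U_r)\Big).$$

Compare the true run with a run in which all paid outcomes in group $r$ are replaced by zeros. The two agree until the first nonzero outcome in that group is seen. The modified run is independent of $i_r$ and of which subjects in group $r$ are nonzero. Each of its paid tests in group $r$ therefore has a nonzero true outcome with probability $\epsilon/(d-1)$.

Put $n=(d-1)/(4\epsilon)$. The first $\lfloor n\rfloor$ paid tests in group $r$ find a nonzero outcome with probability at most $1/4$. Markov's inequality for the number of paid tests in each group then gives
$$\sum_r\mathbb P(U_r)\le G/4+\mathbb EN/n .$$
If $\bar R\le Gn/8$, this is at most $G/2$, and so $\bar R\ge\epsilon T/8$. Hence
$$\bar R\ge\min\{G(d-1)/(32\epsilon),\ \epsilon T/8\}.$$
Taking $\epsilon=\frac12\min\{1,\sqrt{G(d-1)/T}\}$ yields $\bar R\ge\frac1{16}\min\{T,\sqrt{G(d-1)T}\}$.

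The example with the larger bound proves the theorem. ∎

### A.2 Proof of Theorem 2

Use the first example with $s=1$ and $G=\lfloor K/2\rfloor$. Give each of the $d-2$ constant tests cost one. If $N_e$ subjects are tested completely during exploration, then $N\ge(d-1)N_e$.

The decision $\tilde y_t$ depends only on the seed, the earlier exploration data and the current group. So (3) holds with $\bar\theta$ conditioned only on the seed and those data. Applying Lemma 4 to the exploration record gives
$$\mathbb E|\bar\theta|^2\le4\epsilon^2\,\mathbb EN_e\le8\epsilon^2\bar R/(d-1).$$
As before, $\bar R\ge\min\{G(d-1)/(32\epsilon^2),\ \epsilon T/8\}$. Take $\epsilon=\frac12\min\{1,(G(d-1)/T)^{1/3}\}$. ∎

### A.3 Proof of Theorem 3

*Proof of Lemma 1.* Stopping earns at least zero, and no decision earns more than one. So from any state, the expected remaining cost of $\pi^*$ is at most one.

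When the accumulated cost first exceeds $b\ge0$, it is at most $b+1$. Markov's inequality gives
$$\mathcal P(C_{\pi^*}>b+4)\le\tfrac13\mathcal P(C_{\pi^*}>b).$$
Hence $\mathcal P(C_{\pi^*}>B)\le3^{-\lceil\ln T\rceil}\le1/T$.

Let $\pi^B$ follow $\pi^*$, but stop with a fixed decision if the next test would exceed the budget $B$. The two policies differ only when $C_{\pi^*}>B$. In that case $\pi^B$ pays less and loses at most one in $f$. ∎

*Proof of Lemma 2.* (a) At a node $L$ strictly above $L_j(x)$, the chosen test satisfies $b_i(L)>2^{-j}c_i$. Each child has $Q$-mass at most
$$(1-b_i(L))\,Q(L)\le e^{-2^{-j}c_i}Q(L).$$
Multiply these bounds along the path, and use the fact that every node has mass at least $1/N_0$.

(b) Each test strictly shrinks the node. No test is repeated, because its outcome is constant on each child.

(c) A level-$j$ cell $L$ satisfies $b_i(L)\le2^{-j}c_i$ for every $i$. Let $S$ be the set of tests that $\pi$ runs on $z(L)$. If $a$ agrees with $z(L)$ on $S$, the two transcripts are equal. Therefore
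$$Q(E_j(\pi)\mid L)\le\sum_{i\in S}b_i(L)\le B2^{-j}.$$
Average over the cells. ∎

Let $\mathcal P'$ be the law of $\phi(x)$ for $x\sim\mathcal P$, given the pilot. Define
$$\eta=\sum_x\big(\mathcal P(x)-2Q(x)\big)_+ .$$

**Lemma 5.** *We have $\mathbb E\eta\le\epsilon$ and $\mathcal P(A^c)\le\eta$. Also, $\mathcal P'(D)\le2Q(D)+\eta$ for every $D\subseteq A$.*

*Proof.* On the support of $\mathcal P$, we have $(\mathcal P-2Q)_+\le(\mathcal P-Q)^2/\mathcal P$. Each such term has expectation at most $1/N_0$, so $\mathbb E\eta\le K/N_0=\epsilon$. The second claim holds because $Q=0$ outside $A$. Finally,
$$\mathcal P(\phi^{-1}D)\le2Q(\phi^{-1}D)+\eta=2Q(D)+\eta,$$
since $\phi$ is the identity on $A$. ∎

For a level-$j$ cell $L$, let $Z_{j,L}$ be the maximum of $|(\hat\mu_j-\mathcal P')(\mathbb 1_L\psi)|$ over $\psi\in\{1\}\cup\{f(\cdot,y):y\in\mathcal Y\}$. Put $\Lambda=2+\ln(2K(J+1)T)$.

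**Lemma 6.** *Given the pilot, the following holds with probability at least $1-1/T$. For every $j$ and every union $D$ of level-$j$ cells,*
$$\sum_{L\subseteq D}Z_{j,L}\le\sqrt{2\Lambda\,\mathcal P'(D)\,2^j\epsilon^2}+\Lambda2^j\epsilon^2 .$$

*Proof.* For each cell, let $\mathcal F_L$ be the smaller of two families: the functions defining $Z_{j,L}$, and the indicators of subsets of $L$. Every $[0,1]$-valued function on $L$ is a convex combination of those indicators. So in either case the maximum over $\mathcal F_L$ bounds $Z_{j,L}$. Moreover, $\ln|\mathcal F_L|\le2\min\{m,|L|\}$.

For $\psi\in\mathcal F_L$, the quantity $\hat\mu_j(\mathbb 1_L\psi)$ is an average of $n_j$ i.i.d. variables in $[0,k(L)]$. They have mean $\mathcal P'(\mathbb 1_L\psi)$ and second moment at most $k(L)\mathcal P'(L)$.

Put $\lambda_L=\ln|\mathcal F_L|+\ln(2K(J+1)T)$. By (F1) and a union bound, with probability at least $1-1/T$, every cell of every level satisfies
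$$Z_{j,L}\le\sqrt{2\mathcal P'(L)k(L)\lambda_L/n_j}+k(L)\lambda_L/n_j .$$
Since $\min\{d,|L|\}\min\{m,|L|\}\le|L|\kappa_D$, the cells of one level satisfy
$$\sum_Lk(L)\lambda_L\le K\kappa_D\Lambda .$$
Sum over $L\subseteq D$, apply Cauchy–Schwarz, and use $K\kappa_D/n_j=2^j\epsilon^2$. ∎

*Proof of Theorem 3.* Since $\sqrt{dK/T}\le\epsilon_D\le1$, each of $B$, $J+1$, $\Lambda$ and $\ln N_0$ is $O(\ln T)$. For $\pi\in\Pi_B$, write
$$\hat V(\pi)-V(\pi)=\sum_{j=0}^J(\hat\mu_j-\mathcal P')(g^j_\pi-g^{j-1}_\pi)+\mathcal P'(g_\pi^J-g_\pi)+(\mathcal P'-\mathcal P)g_\pi .\tag{4}$$
We have $g^J_\pi=g_\pi$ on $A\setminus E_J(\pi)$, and both functions take values in $[-B,1]$. By Lemmas 2(c) and 5, the last two terms of (4) total at most $(B+1)(2B\epsilon+2\eta)$ in absolute value.

For $j\ge1$, let $D_j$ be the set of $a\in A$ such that $\pi$ has different transcripts on $z(L_j(a))$ and $z(L_{j-1}(a))$. It is a union of level-$j$ cells, and it is contained in $E_j(\pi)\cup E_{j-1}(\pi)$. Set $D_0=A$. For every $j$,
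$$\mathcal P'(D_j)\le6B2^{-j}+\eta .$$

The function $g_\pi^j-g_\pi^{j-1}$ vanishes outside $D_j$. On each level-$j$ cell it equals $f(\cdot,y)-f(\cdot,y')$ plus a constant of size at most $B$, for some $y,y'$. The term $f(\cdot,y')$ is absent when $j=0$.

On the event of Lemma 6, and using $2^j\epsilon\le1$, the $j$th summand of (4) therefore has absolute value at most
$$(B+2)\sum_{L\subseteq D_j}Z_{j,L}\le(B+2)\Big[\sqrt{2\Lambda(6B\epsilon^2+\eta\epsilon)}+\Lambda\epsilon\Big].$$
This bound is uniform in $\pi$. Sum over $j$, and average over the pilot using Jensen's inequality and $\mathbb E\eta\le\epsilon$. Including the failure event, we obtain
$$\mathbb E\min\{2\,\mathrm{Err},B+1\}\lesssim\epsilon\ln^3T+B/T\lesssim\epsilon\ln^3T .$$

By Lemma 2(a) and (b),
$$\Gamma\le(1+d)N_0+\sum_{j=0}^Jn_j(2+2^j\ln N_0)\lesssim\frac{dK}\epsilon+\frac{K\kappa_D\ln^2T}{\epsilon^2}.$$
Since $dK\le T\epsilon_D^2$, $K\kappa_D\le T\epsilon_D^3$ and $\epsilon>\epsilon_D/2$, this is $O(T\epsilon_D\ln^2T)$. Inequality (1) completes the proof. ∎

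### A.4 Proof of Theorem 4

Let
$$q=\max\{1,\lfloor(d-1)/2\rfloor\},\quad s=\min\{q,\lfloor\log_2M\rfloor\},\quad G=\lfloor q/s\rfloor,\quad p=Gs.$$
Then $q/2\le p\le q$. Fix $0<\epsilon\le1/6$ and put $\tau=\epsilon/\sqrt{qs}$. Draw $\Theta$ uniformly from $\{\pm1\}^{p\times q}$.

There are $q$ free tests with outcomes $u\sim\mathcal N(0,I_q)$. There are $p$ paid tests with outcomes $w=\tau\Theta u+\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ is independent of $u$. The paid tests are divided into $G$ blocks of size $s$.

All remaining tests are free and return independent standard Gaussians. The quantile of one of them selects a uniform block $r$. If $d=2$, then $G=1$ and no selector is needed. Write $w_{[r]}$ for the selected block, and take
$$\mathcal Y=\{\pm1\}^s,\qquad f(x,y)=\tfrac12\mathbb 1\{\langle y,w_{[r]}\rangle>0\}.$$

**Loss without information.** Put $\mu=\tau(\Theta u)_{[r]}$. Given the free outcomes, decision $y$ has expected reward $\frac12\Phi(\langle y,\mu\rangle/\sqrt s)$, where $\Phi$ is the standard normal distribution function.

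Given $\Theta$ and $r$, each coordinate of $\mu$ is $\mathcal N(0,\epsilon^2/s)$. Hence
$$\mathbb E\max_y\langle y,\mu\rangle/\sqrt s=\epsilon\sqrt{2/\pi},\qquad \mathbb E|\mu|^3\le(\mathbb E|\mu|^4)^{3/4}\le3\epsilon^3 .$$
With $\bar\Theta=\mathbb E[\Theta\mid\mathcal H_{t-1}]$, we also have
$$\mathbb E\langle\tilde y_t,\mu\rangle/\sqrt s\le\tau\,\mathbb E|(\bar\Theta u)_{[r]}|\le\epsilon\sqrt{\mathbb E\|\bar\Theta\|_F^2/(pq)} .$$
Now use $|\Phi(v)-\frac12-v/\sqrt{2\pi}|\le|v|^3/(6\sqrt{2\pi})$ and $|\langle y,\mu\rangle|/\sqrt s\le|\mu|$. This gives
$$\mathbb E\ell_t\ge\frac\epsilon{2\sqrt{2\pi}}\Big(\sqrt{2/\pi}-\sqrt{\mathbb E\|\bar\Theta\|_F^2/(pq)}-\epsilon^2\Big).\tag{5}$$
The right side is at least $\epsilon/20$ whenever $\mathbb E\|\bar\Theta\|_F^2\le pq/4$.

**Cost of information.** Flipping $\Theta_{il}$ contributes divergence $2\tau^2u_l^2$ each time paid test $i$ is run. Lemma 4 gives
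$$\mathbb E\|\bar\Theta\|_F^2\le2\tau^2\,\mathbb E\sum_tN_t|u^{(t)}|^2,$$
where $u^{(t)}$ now denotes the vector $u$ of subject $t$.

Let $\beta=2q+4\ln(pT)$. Since $v_+\le2e^{v/4}$ and $\mathbb Ee^{|u|^2/4}=2^{q/2}$, we have $\mathbb E(|u|^2-\beta)_+\le2/(pT)$. Also $N_t\le p$. Therefore
$$\mathbb E\|\bar\Theta\|_F^2\le2\tau^2(\beta\,\mathbb EN+2)\le4\tau^2\beta\bar R+pq/8 .$$

Put $D=pq^2s/\beta$. If $\bar R\le D/(32\epsilon^2)$, the last bound is at most $pq/4$. By (5) and Lemma 3,
$$\bar R\ge\min\{D/(32\epsilon^2),\ \epsilon T/20\}.$$
Take $\epsilon=\frac16\min\{1,(D/T)^{1/3}\}$, and note that $D\gtrsim d^3\kappa_G/(d+\ln T)$. ∎

### A.5 Proof of Theorem 5

We first study a single block. Fix vectors $a_1,\dots,a_d\in\mathbb R^p$, where $1\le p\le d$, and let $\gamma=\mathcal N(0,I_p)$. For $k\ge1$, a *$k$-query strategy* adaptively reads at most $k$ of the values $\langle a_i,w\rangle$. Let $\mathsf P_S$ be the orthogonal projection onto the span of $\{a_i:i\in S\}$. There are at most $(d+1)^k$ sets $S$ with $|S|\le k$.

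**Lemma 7 (Transcripts).** *Let $b\in\mathbb R^p$, and let $\Delta$ be symmetric with $I+\Delta$ positive definite. For every $k$-query strategy, the transcript laws under $\gamma$ and $\mathcal N(b,I+\Delta)$ are within total variation distance*
$$\tfrac12\max_{|S|\le k}|\mathsf P_Sb|+\sqrt{2k}\,\|\Delta\| .$$

*Proof.* Discard each query that lies in the span of earlier ones, since its answer is already determined. Orthonormalize the rest. The strategy then reads $v_l=\langle e_l,w\rangle$, where the $e_l$ are orthonormal and each is determined by earlier answers. Under $\gamma$, each $v_l$ is standard Gaussian given the past. Hence $\mathbb E_\gamma|v|^2\le k$.

Under $\mathcal N(b,I)$, the conditional mean of $v_l$ becomes $\langle e_l,b\rangle$. The divergence between these two transcript laws is $\frac12\mathbb E_\gamma|\mathsf P_Sb|^2$, where $S$ is the queried set. Pinsker's inequality gives the first term.

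It remains to compare $\mathcal N(b,I)$ with $\mathcal N(b,I+\Delta)$. Translation turns one strategy into another, so we may take $b=0$. We may also assume $\|\Delta\|^2\le1/2$, since otherwise the claimed bound exceeds one.

Let $E$ be the matrix with columns $e_l$, and put $\Delta_E=E^\top\Delta E$. For each fixed ordered list of queries, the runs using that list form a measurable set of answer vectors $v$. On that set, the transcript density under $\mathcal N(0,I\pm\Delta)$ is the $\mathcal N(0,I\pm\Delta_E)$ density. The divergences of the $\gamma$-transcript from these two laws are therefore
$$\mathrm{KL}_\pm=\tfrac12\mathbb E_\gamma\Big[v^\top\big((I\pm\Delta_E)^{-1}-I\big)v+\ln\det(I\pm\Delta_E)\Big].$$
Both are nonnegative, and their first-order terms cancel when added:
$$\mathrm{KL}_+\le\mathrm{KL}_++\mathrm{KL}_-=\mathbb E_\gamma\Big[v^\top\Delta_E^2(I-\Delta_E^2)^{-1}v+\tfrac12\ln\det(I-\Delta_E^2)\Big]\le2k\|\Delta\|^2 .$$
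Apply Pinsker's inequality and the triangle inequality. ∎

**Lemma 8 (Spherical averages).** *Let $\mathcal A\subset\mathbb R^n$ be an affine subspace of dimension $\omega\ge1$, at squared distance $h<1$ from the origin. Let $\alpha$ be uniform among its unit vectors. Let $Y$ be an independent standard Gaussian matrix with $n$ columns. For a measurable $F$ with values in $[0,1]$, let $\bar F$ be its standard Gaussian mean, and put $Z=\mathbb E_\alpha F(Y\alpha)-\bar F$. Then for all real $\lambda$,*
$$\mathbb Ee^{\lambda Z}\le\exp\big(\lambda^2(h+1/\omega)/4\big).$$

*Proof.* Let $r=\lfloor1/\max\{h,1/\omega\}\rfloor$. Then $1\le r\le\omega$, $rh\le1$ and $1/r\le2(h+1/\omega)$.

The matrix $I_r-h\mathbf 1\mathbf 1^\top$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\beta_1,\dots,\beta_r$ in the direction space of $\mathcal A$. Let $\alpha_0$ be the point of $\mathcal A$ nearest the origin. Let $O$ be a uniformly random orthogonal map of the direction space, and set $\alpha_l=\alpha_0+O\beta_l$.

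Each $\alpha_l$ has the law of $\alpha$, and $\alpha_1,\dots,\alpha_r$ are orthonormal. Thus
$$Z=\mathbb E_O\Big[\frac1r\sum_{l=1}^r\big(F(Y\alpha_l)-\bar F\big)\Big].$$
For fixed $O$, the vectors $Y\alpha_l$ are independent standard Gaussians. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/(8r)}$. ∎

Now fix measurable functions $F_y:\mathbb R^p\to[0,1]$ for $y\in\mathcal Y$. A *$k$-query payoff* is a function $g(w)=F_{y(w)}(w)-C(w)$, where $y(w)\in\mathcal Y$ and $C(w)\in[0,B]$ are determined by the transcript of a $k$-query strategy.

**Lemma 9 (One block).** *Let $0\le h<1$ and $\nu\ge8d$. Let $z\in\mathbb R^p$ and $W\in\mathbb R^{p\times\nu}$ have independent standard Gaussian entries. Given $(z,W)$, let $\hat\gamma$ be the law of $\sqrt h\,z+\sqrt{1-h}\,W\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^\nu$. Then, with the supremum taken over all $k$-query payoffs,*
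$$\mathbb E\sup_g|\hat\gamma g-\gamma g|\lesssim B\sqrt{(h+d/\nu)\,\min\{d,\ k\ln(d+1)+\ln M\}} .$$

*Proof.* Write $\rho=h+d/\nu$.

**Step 1: the transcript.** We have $W=(WW^\top)^{1/2}O$, where $O$ has orthonormal rows. By (F3), $\hat\gamma$ is within total variation distance $8d/\nu$ of $\mathcal N(\sqrt h\,z,I+\Delta)$, where
$$\Delta=(1-h)WW^\top/\nu-I.$$
By (F2), $\mathbb E\|\Delta\|\lesssim h+\sqrt{d/\nu}\lesssim\sqrt\rho$. Gaussian concentration and a union bound give $\mathbb E\max_{|S|\le k}|\mathsf P_Sz|\lesssim\sqrt{k\ln(d+1)}$.

Let $\mathsf T$ be the supremum, over $k$-query strategies, of the total variation distance between the transcript laws under $\hat\gamma$ and $\gamma$. Lemma 7 yields
$$\mathbb E\mathsf T\lesssim\sqrt{\rho\,k\ln(d+1)} .\tag{6}$$
Applying Lemma 7 instead to the strategy that reads all $p$ coordinates gives
$$\mathbb E\,\mathrm{TV}(\hat\gamma,\gamma)\le\tfrac12\sqrt h\,\mathbb E|z|+\sqrt{2p}\,\mathbb E\|\Delta\|+8d/\nu\lesssim\sqrt{\rho d}.$$
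This proves the bound with $d$ in place of the minimum.

**Step 2: the reward given the transcript.** Put $X=[z\ \ W]$. Then $\hat\gamma$ is the law of $X\alpha$, where $\alpha$ is uniform among unit vectors with first coordinate $\sqrt h$. Define
$$\mathcal A_S(w)=\{\alpha:\alpha_1=\sqrt h,\ \mathsf P_SX\alpha=\mathsf P_Sw\}.$$
Almost surely this affine space is nonempty and has dimension at least $\nu-p$. Let $h_S(w)$ be its squared distance from the origin. We have $h_S(w)<1$ for $\hat\gamma$-almost every $w$. By rotational invariance, conditioning on $\mathsf P_SX\alpha=\mathsf P_Sw$ makes $\alpha$ uniform among the unit vectors of $\mathcal A_S(w)$.

Define
$$\bar F_{S,y}(w)=\mathbb E_{\zeta\sim\gamma}F_y\big(\mathsf P_Sw+(I-\mathsf P_S)\zeta\big).$$
If $h_S(w)<1$, let $\hat F_{S,y}(w)$ be the average of $F_y(X\alpha)$ over the unit vectors of $\mathcal A_S(w)$. Otherwise set $\hat F_{S,y}(w)=\bar F_{S,y}(w)$. Then $\bar F_{S,y}$ and $\hat F_{S,y}$ are the conditional expectations of $F_y$ given $\mathsf P_Sw$, under $\gamma$ and $\hat\gamma$ respectively.

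The event that a strategy ends with query set $S$ and decision $y$ depends only on $\mathsf P_Sw$. Let $\bar g$ and $\hat g$ be obtained from $g$ by replacing $F_y$ on that event with $\bar F_{S,y}$ and $\hat F_{S,y}$. Then $\gamma g=\gamma\bar g$ and $\hat\gamma g=\hat\gamma\hat g$. Since $\hat g$ is a function of the transcript with values in $[-B,1]$,
$$|\hat\gamma g-\gamma g|\le(B+1)\mathsf T+\int\max_{|S|\le k,\ y}|\hat F_{S,y}-\bar F_{S,y}|\,d\gamma .\tag{7}$$

**Step 3: concentration.** Draw $w\sim\gamma$ independently of $X$. Fix $S$ and $y$, and condition on $w$ and $\mathsf P_SX$. This determines $\mathcal A_S(w)$. The matrix $(I-\mathsf P_S)X$ remains standard Gaussian on the orthogonal complement. By Lemma 8, the variable
$$\xi_{S,y}=\frac{\hat F_{S,y}(w)-\bar F_{S,y}(w)}{\sqrt{h_S(w)+1/(\nu-p)}}$$
satisfies $\mathbb Ee^{\lambda\xi_{S,y}}\le e^{\lambda^2/4}$. This also holds when $h_S(w)\ge1$, because then $\xi_{S,y}=0$. Hence $\mathbb P(|\xi_{S,y}|>v)\le2e^{-v^2}$, and a union bound gives
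$$\mathbb E\max_{S,y}\xi_{S,y}^2\le1+\ln\big(2M(d+1)^k\big).$$

Every $\mathcal A_S(w)$ contains the space $\{\alpha:\alpha_1=\sqrt h,\ X\alpha=w\}$. Therefore
$$h_S(w)\le h_*:=h+(w-\sqrt h\,z)^\top(WW^\top)^{-1}(w-\sqrt h\,z).$$
By (F2), $\mathbb Eh_*=h+(1+h)p/(\nu-p-1)\lesssim\rho$. By Cauchy–Schwarz, the integral in (7) has expectation $O\big(\sqrt{\rho\,(k\ln(d+1)+\ln M)}\big)$. Together with (6), this proves the lemma. ∎

*Proof of Theorem 5.* Any Gaussian vector, singular or not, can be generated block by block as
$$x_{I_j}=\mu_j(x_{I_{<j}})+D_j\zeta_j .\tag{8}$$
Here $\mu_j$ is affine, $D_j$ is a square matrix, and the $\zeta_j$ are independent standard Gaussian vectors. Let $\mathcal P_j(\cdot\mid u)$ be the corresponding kernel. Let $\mathcal P_{<j}$ and $\hat{\mathcal P}_{<j}$ be the compositions of the true and estimated kernels before block $j$.

**The estimated kernel.** In batch $j$, let $Z$ be the matrix whose columns are the subjects' vectors $\zeta_j$. It is independent of the $u_t$. For $\alpha\in\mathcal A_j(u)$, the two linear constraints give
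$$\sum_t\alpha_tw_t=\mu_j(u)+D_jZ\alpha .$$
For each fixed unit vector $\alpha$, the vector $Z\alpha$ is standard Gaussian. Hence $\mathbb E\hat{\mathcal P}_j(\cdot\mid u)\le\mathcal P_j(\cdot\mid u)$ as measures. The batches are independent, so
$$\mathbb E\hat{\mathcal P}_{<j}\le\mathcal P_{<j}.\tag{9}$$

Draw $u\sim\mathcal P_{<j}$ independently of batch $j$, and let $q\le d$ be the rank of its covariance. The constraints defining $\mathcal A_j(u)$ are unchanged by an affine change of coordinates on the support of $u$. We may therefore treat $u$ and the $u_t$ as standard Gaussian in $\mathbb R^q$.

Almost surely, $\mathcal A_j(u)$ has dimension $\nu=n_j-q-1$, and
$$h_j(u)=\frac1{n_j}+(u-\bar u)^\top\Big(\sum_t(u_t-\bar u)(u_t-\bar u)^\top\Big)^{-1}(u-\bar u),$$
where $\bar u$ is the sample mean. The second term is absent if $q=0$. The scatter matrix is Wishart with $n_j-1$ degrees of freedom and is independent of $\bar u$. Since $2^j<2d$, we have $n_j\ge10d$. By (F2),
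$$\mathbb Eh_j(u)=\frac1{n_j}+\Big(1+\frac1{n_j}\Big)\frac q{n_j-q-2}\le\frac{2d}{n_j},\qquad \nu\ge\max\{8d,\,n_j/2\}.\tag{10}$$

Condition on $u$ and the $u_t$, and suppose $h=h_j(u)<1$. Let $\alpha_0$ be the point of $\mathcal A_j(u)$ nearest the origin. Let the columns of $U$ be an orthonormal basis of its direction space. The random weight vector is $\alpha=\alpha_0+\sqrt{1-h}\,U\theta$, so
$$Z\alpha=\sqrt h\,z+\sqrt{1-h}\,W\theta,\qquad z=Z\alpha_0/\sqrt h,\quad W=ZU.$$
The entries of $z$ and $W$ are independent standard Gaussians. Thus the estimated kernel is (8) with $\zeta_j$ drawn from the measure $\hat\gamma$ of Lemma 9.

**Replacing one block.** Let $H_j$ use the estimated kernels before block $j$ and the true kernels from block $j$ onward. Then $H_0=\mathcal P$ and $H_{J+1}=\hat{\mathcal P}$.

To compare $H_j$ with $H_{j+1}$, fix $u=x_{I_{<j}}$ and the later innovations $\zeta_{j+1},\dots,\zeta_J$. By (8), every remaining coordinate has the form
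$$x_i=\text{constant}+\langle a_i,\zeta_j\rangle .$$
By (2), for every $\pi\in\Pi_B$ the map $\zeta_j\mapsto g_\pi(x)$ is a $k_j$-query payoff, with $F_y(\zeta_j)=f(x,y)$. Neither the $a_i$ nor the $F_y$ depend on batch $j$.

Lemma 9 therefore applies when $h_j(u)<1$. When $h_j(u)\ge1$, the estimated kernel is zero, and the conditional difference is at most $B\le B\sqrt{h_j(u)}$. The bound of Lemma 9 thus covers both cases.

Now integrate over the later innovations and over $u$. The measure $\hat{\mathcal P}_{<j}$ is independent of batch $j$, so (9) lets us bound the integral using $u\sim\mathcal P_{<j}$. By (10) and Jensen's inequality,
$$\mathbb E\sup_{\pi\in\Pi_B}|H_{j+1}g_\pi-H_jg_\pi|\lesssim B\sqrt{\frac d{n_j}\big(k_j\ln(d+1)+\kappa_G\big)}\lesssim\epsilon_GB\sqrt{B\ln(d+1)} .$$

**Conclusion.** Since $\epsilon_G\le1$, we have $d^2\le T$. Summing over the $J+1\lesssim\ln T$ blocks gives $\mathbb E\,\mathrm{Err}\lesssim\epsilon_G\ln^3T$. Also,
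$$\Gamma\le\sum_{j=0}^Jn_j(1+2^j)\lesssim\frac{d^2\kappa_G\ln T}{\epsilon_G^2}=T\epsilon_G\ln T .$$
Inequality (1) completes the proof. ∎

### A.6 Proof of Corollary 1

Let $\epsilon_*$ denote $\epsilon_D$ or $\epsilon_G$. Let $e_*\lesssim\epsilon_*\ln^3T$ be the bound proved above on $\mathbb E\min\{2\,\mathrm{Err},B+1\}$.

If $3e_*\ge B+1$, every policy in $\Pi_B$ has value at least $V(\pi^B)-3e_*$. Otherwise, Markov's inequality shows that each repetition has $2\,\mathrm{Err}\le3e_*$ with probability at least $2/3$. With a suitable odd number $O(\ln(2/\delta))$ of repetitions, a majority have this property with probability at least $1-\delta/3$. The median estimate is then within $3e_*/2$ of $V$ on all of $\Pi_B$, and some candidate has value at least $V(\pi^B)-3e_*$. So the selected policy $\hat\pi$ satisfies $V(\hat\pi)\ge V(\pi^B)-6e_*$.

Our bounds on exploration cost are deterministic, except for the completion costs in Algorithm 1. Given the pilots, those costs are independent, lie in $[0,d]$, and have means at most one. By Bernstein's inequality, with probability at least $1-\delta/3$ their sum is at most twice their number plus $O(d\ln(2/\delta))$. This is within the claimed bound because $d\le T\epsilon_D$.

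Finally, by Lemma 1, the regret on each subject after exploration is at most
$$g_{\pi^B}+\mathbb 1\{C_{\pi^*}>B\}-g_{\hat\pi}.$$
Given the exploration data, these variables are i.i.d. and bounded in absolute value by $B+2$. On the selection event above, their mean is at most $6e_*+1/T$. By Hoeffding's inequality, with probability at least $1-\delta/3$ their sum exceeds its mean by at most $O(B\sqrt{T\ln(2/\delta)})$. Since $\sqrt T\le T\epsilon_*$, the corollary follows. ∎

## References

Anderson TW (1957) Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* 52:200–203.

Anderson TW (2003) *An Introduction to Multivariate Statistical Analysis*, 3rd ed. (Wiley).

Assouad P (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296:1021–1024.

Cesa-Bianchi N, Lugosi G, Stoltz G (2006) Regret minimization under partial monitoring. *Math. Oper. Res.* 31(3):562–580.

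Chen Q, Al Kontar R (2025) Online learning of optimal sequential testing policies. arXiv:2509.03707.

Diaconis P, Freedman D (1987) A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23:397–423.

Ghurye SG, Olkin I (1969) Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.* 40:1261–1271.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3):607–617.

Greiner R, Grove AJ, Roth D (2002) Learning cost-sensitive active classifiers. *Artificial Intelligence* 139(2):137–174.

Guillory A, Bilmes J (2009) Average-case active learning with costs. *Algorithmic Learning Theory*.

Guo C, Huang Z, Tang ZG, Zhang X (2021) Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *Conference on Learning Theory*. arXiv:1911.11936.

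Gupta A, Nagarajan V, Tan R, Zhuo Z (2026) Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510.

Hegedűs T (1995) Generalized teaching dimensions and the query complexity of learning. *Conference on Computational Learning Theory*.

Heinrich S (2001) Multilevel Monte Carlo methods. *Large-Scale Scientific Computing* (Springer).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Kosaraju SR, Przytycka TM, Borgstrom R (1999) On an optimal split tree problem. *Workshop on Algorithms and Data Structures*.

Seldin Y, Bartlett P, Crammer K, Abbasi-Yadkori Y (2014) Prediction with limited advice and multiarmed bandits with paid observations. *International Conference on Machine Learning*.

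Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Zhou D, Zhang Y, Jin D, Zheng Y, Tian L, Cai T (2026) Cost-optimal sequential testing via doubly robust Q-learning. arXiv:2604.11165.

Zhuo Z, Nagarajan V (2026) Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
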